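# Stability to Locally Optimal Approximations: Hardness of Metric $k$-Median up to $1+2/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance is approximation-stable if all of its near-optimal solutions describe the desired clustering. Awasthi, Blum and Sheffet [ABS10a] argued that this should be demanded only of solutions that a natural algorithm could return. They showed that $k$-median, with centers among the data points, is solvable in polynomial time once all Voronoi-based $(1+\alpha)$-approximations agree, for any constant $\alpha>0$. Natural algorithms also give each cluster its best center, so that their output is a fixed point of Lloyd's iteration. We ask what happens when stability is demanded only of such fixed points, with $k$ distinct centers.

We show that for metric $k$-median with specified candidate centers, this assumption does not bypass hardness of approximation at all. Suppose NP has no randomized quasi-polynomial time algorithms, and fix $\delta>0$. Then no efficient algorithm can cluster even a $\delta$ fraction of the points correctly on instances where Lloyd's iteration reaches the optimum from *every* $(1+2/e-\delta)$-approximation. By a recent approximation algorithm, the constant is tight for polynomially bounded integer distances. The same hardness holds up to $1+1/e$ when the centers are data points, and up to $1+8/e$ for metric $k$-means with specified candidates. For metric facility location with polynomially bounded integer costs, the analogous threshold for exact recovery is $1.463\ldots$.

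## 1 Introduction

Objectives such as $k$-median and $k$-means usually stand in for a different goal, which is to recover a correct partition of the data. A user who runs a $c$-approximation algorithm for this purpose is relying on its output being close to that partition. Balcan, Blum and Gupta [BBG09] made this reliance an explicit assumption and found it to be very powerful. If every $(1+\alpha)$-approximation is close to the target, then a clustering close to the target can be found efficiently, even for values of $\alpha$ at which approximating the objective is NP-hard.

The user's reliance, however, concerns only the solutions that her algorithm might return. Awasthi, Blum and Sheffet [ABS10a] pointed out that moving every point to its nearest center never increases the cost. It is therefore only justified to constrain the resulting *Voronoi-based* solutions. They proved that this weaker assumption is still enough. For $k$-median in a finite metric, if all Voronoi-based $(1+\alpha)$-approximations induce the same partition, then this partition can be found in time $n^{O(1/\alpha)}$. They concluded by suggesting that explicit natural assumptions may bypass hardness results more widely.

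Their argument for weakening the assumption can be applied once more. Moving every center to the best location for its cluster never increases the cost either. Alternating the two operations is Lloyd's iteration, and we call its fixed points *centroidal*. Every local optimum of the swap heuristic [AGK$^+$04] is centroidal, and any algorithm can be followed by Lloyd's iteration. So the user needs only the *centroidal* $c$-approximations to be correct. Under this assumption a $c$-approximation algorithm would still solve her problem. Can we still do as well without one? In this work we show that we cannot, under a standard complexity assumption, and for $k$-median with specified candidate centers we determine the exact value of $c$ at which the problem becomes easy.

Lower bounds are known for several other notions of stability. For perturbation resilience [BL10], which makes center-based clustering easy at factor 2 [AMM17], the closest work to ours is that of Friggstad, Khodamoradi and Salavatipour [FKS19]. They derive hardness of $(1+\epsilon_0)$-resilient Euclidean $k$-means, for some small $\epsilon_0>0$, from a hypothesis on PCPs with a unique correct proof (see [DGG19, Par20] for such PCPs). For $k$-center, Balcan, Haghtalab and White [BHW16] prove hardness below factor 2 even under approximation stability. For $k$-median, the algorithms above rule out a result of that kind. Finally, following a local search can itself be intractable [AKP08, RW16]. That is not the source of difficulty here, since on our instances local search always stops after polynomially many steps.

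### 1.1 Our Results

All of our lower bounds assume that NP has no randomized quasi-polynomial time algorithms.

Our main result (Theorem 15) concerns metric $k$-median instances with specified candidate centers that have exactly one centroidal solution of cost at most $(1+2/e-\delta)\mathsf{OPT}$. On such an instance, Lloyd's iteration reaches the optimum from every starting solution of at most that cost, however ties are broken. We show that it is nevertheless hard to find a partition that agrees with the optimum on a $\delta$ fraction of the points. Above $1+2/e$, instances with polynomially bounded integer distances are solved exactly by the recent approximation algorithm of [Ope26], followed by Lloyd's iteration (Fact 2). So the stability needed for efficient recovery is exactly the worst-case approximation threshold.

In the model of [ABS10a], where the centers are the data points, we prove the same hardness up to $1+1/e$. In that model the threshold thus jumps from $1$, for Voronoi-based approximations, to at least $1+1/e$, for centroidal ones. For metric $k$-means we obtain $1+8/e$ and $1+3/e$ in the two models. We also show that the phenomenon extends beyond clustering with a fixed $k$. For facility location with polynomially bounded integer costs, the threshold for exact recovery is again the approximation threshold, $1.463\ldots$ (Theorem 16). Our results concern general metrics, and we make no claim about Euclidean space.

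The classical reductions [Fei98, GK99, JMS02] bound the cost of solutions in a *no*-instance. We must instead understand every good solution of a *yes*-instance, including those that differ from the optimum in a single center. We start from a proof system in which even slight consistency is possible only by using the one correct proof. We then show that, in Feige's covering construction over this system, wrong sets behave like independent random sets, up to an error *proportional to the number of missing correct sets*. This yields an improving swap at every distance from the optimum. Lastly, we design distances under which Lloyd's iteration identifies the least useful center and is able to perform that swap.

## 2 Notation and Preliminaries

An instance consists of data points $X$, candidate centers $F$, an integer $k\le |F|$, and a metric $d$ on the $n$ points of $X\cup F$. We consider both the model with *specified candidates*, where $F$ is arbitrary, and the model $F=X$. Serving $x$ from $z$ costs $d(x,z)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. The input lists the values $d^p$. We call an instance *bounded* if these values are integers bounded by a fixed polynomial in $n$.

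A *solution* is a set of $k$ distinct centers together with an assignment of the data points to them. The optimal cost is $\mathsf{OPT}$, and the optimal partition is $\mathcal C^*$. The *agreement* of two $k$-partitions is the fraction of points on which they coincide under the best matching of their clusters.

We call a task *hard* if a randomized algorithm that performs it in time $2^{\mathrm{polylog}(n)}$, with success probability at least $1/2$, would imply $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}(n)})$. We reduce from 3-CNF formulas $\varphi$ that have at most one satisfying assignment. By Valiant and Vazirani [VV86], deciding such formulas in quasi-polynomial time with one-sided error implies this inclusion.

## 3 $c$-Stability to Centroidal Approximations

**Definition 1** *A solution is* Voronoi-based *if every point is assigned to a nearest center. It is* centroidal *if, in addition, every center minimizes the cost of its own cluster among all candidates in $F$. An instance has* $c$-stability to centroidal approximations *if every centroidal solution of cost at most $c\cdot\mathsf{OPT}$ induces the partition $\mathcal C^*$.*

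By *Lloyd's iteration* we mean the following procedure. Assign every point to a nearest center. If the solution is not centroidal, choose a cluster whose center is not optimal, give it an optimal center, and repeat. The new center is not already in use, since no point of the cluster prefers another current center. So there are always $k$ distinct centers, and each replacement lowers the cost. In particular, optimal solutions are centroidal, as are Voronoi-based solutions that no single swap improves.

**Fact 2** *For every constant $c>1+2/e$, bounded $k$-median instances with $c$-stability to centroidal approximations can be solved exactly in polynomial time.*

**Proof:** For each fixed $\epsilon>0$, the preprint [Ope26] gives a polynomial time $(1+2/e+\epsilon)$-approximation for metric $k$-median with specified candidates. Compute a $c$-approximation, add centers if it has fewer than $k$, and run Lloyd's iteration. The cost is a polynomially bounded integer, so we reach a centroidal $c$-approximation in polynomial time. ■

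Our lower bounds do not depend on [Ope26].

### 3.1 Comparison of Stability Notions

Stability to Voronoi-based approximations implies Definition 1. The algorithm of [ABS10a] rests on the following observation: moving an optimal center into another cluster changes the partition, so it must cost an additional $\alpha\mathsf{OPT}$. Under Definition 1 this move may be cheap, provided that Lloyd's iteration repairs it. In our instances it costs only $O(\mathsf{OPT}/k)$.

It matters that, as in [ABS10a], solutions have exactly $k$ centers. Suppose $F=X$ and we also constrained solutions with $k-1$ centers. The best of them is centroidal and induces a different partition, so it would cost more than $c\cdot\mathsf{OPT}$. This is the separation condition of Ostrovsky et al. [ORSS06], under which $k$-median has a PTAS [ABS10b, CS17].

One may also weaken Definition 1, by asking that the solutions be only $\epsilon$-close to $\mathcal C^*$, or by constraining only the local optima of multi-swap search. Our lower bound carries over to these weaker assumptions.

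## 4 A Covering Problem with One Good Local Optimum

### 4.1 Rigid View Systems

A *view system* consists of a set $V$ of *views*, a set $Y$ of *locations*, a set $T$ of *positions*, and an alphabet $\Sigma$, all finite. Each view $v$ comes with a map $t\mapsto v(t)$ from $T$ to $Y$, and with a set of *labels*, which are functions $a:T\to\Sigma$. A pair $(v,t)$ with $v(t)=y$ is a *flag at $y$*. We require that all locations have the same number of flags, and we write $k=|V|$.

Below, $(v,t)$ and $(v',t')$ denote two independent uniform flags at the same uniformly random location. Each of them is uniform on $V\times T$.

**Definition 3** *A view system is* $\eta$-rigid for $\varphi$ *if $k\ge1/\eta$ and the following hold.*

- **(Completeness)** *If $\varphi$ is satisfiable, there is a function $G^*:Y\to\Sigma$ such that $G^*\circ v$ is a label of $v$, for every $v$. These labels are called* honest. *All other labels, and all labels when $\varphi$ is unsatisfiable, are* dishonest.
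- **(Distance)** *Two distinct labels of a view agree on at most an $\eta$ fraction of the positions.*
- **(Expansion)** *For all $g_1,g_2:V\to\mathbb R$, we have $\mathbb E[g_1(v)g_2(v')]\le \mathbb E g_1\,\mathbb E g_2+\eta\sqrt{\mathbb E g_1^2\;\mathbb E g_2^2}$.*
- **(Rigidity)** *For every choice of at most one dishonest label $a_v$ per view, the probability that $a_v,a_{v'}$ are both defined and $a_v(t)=a_{v'}(t')$ is at most $\eta$.*

Note that rigidity is required for satisfiable formulas too.

**Lemma 4** *Fix $\eta>0$. Given a 3-CNF formula $\varphi$ with at most one satisfying assignment, one can construct an $\eta$-rigid view system for $\varphi$, with $|\Sigma|\le\mathrm{polylog}|\varphi|$, in time $2^{\mathrm{polylog}|\varphi|}$.*

The proof is in Appendix A. We record two consequences of the definition.

**Fact 5** *(a) For any fixed views $w,w'$, we have $\Pr[v=w,\ v'=w']\le2\eta/k$. (b) Give every view a list of at most $L$ dishonest labels. Then the probability that $v\ne v'$ and their lists contain labels $a,a'$ with $a(t)=a'(t')$ is at most $L^2\eta$.*

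**Proof:** For (a), expansion gives the bound $1/k^2+\eta/k$. For (b), keep one label from each nonempty list, uniformly and independently. A given pair of labels at distinct views is kept with probability at least $1/L^2$. Now apply rigidity. ■

### 4.2 The Set System

Fix a constant $\gamma\in(0,1/30]$, and set
$$q=\lceil100/\gamma\rceil+1,\qquad L=\lceil100q/\gamma\rceil,\qquad \eta=\Big(\frac{\gamma}{400q^2L}\Big)^2 .$$
Take an $\eta$-rigid view system for $\varphi$. We apply to it the partition construction of Feige [Fei98].

A *frame* is a location $y$ together with a sequence of flags $(v_1,t_1),\dots,(v_q,t_q)$ at $y$. We refer to $1,\dots,q$ as its *slots*. The universe $\Omega$ consists of all pairs of a frame and a function $h:\Sigma\to\{1,\dots,q\}$, and $\mu$ denotes the uniform probability measure on $\Omega$. For each pair $f=(v,a)$ of a view and one of its labels, we have the set
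$$\Omega_f=\{\omega\in\Omega:\ v_i=v\text{ and }h(a(t_i))=i\text{ for some slot } i\}.$$
We identify sets with their indices $f$. The construction has size $2^{\mathrm{polylog}|\varphi|}$. When $\varphi$ is satisfiable, $S^*$ denotes the family of the $k$ honest sets.

**Fact 6** *Every set has measure at most $1/k$, and two distinct sets intersect in measure at most $\gamma/k$. If $\varphi$ is satisfiable, then $S^*$ partitions $\Omega$ into sets of measure $1/k$.*

**Proof:** Each slot contributes at most $1/(kq)$ to $\mu(\Omega_f)$.

Two distinct sets can cover an element through the same slot only if they have the same view. By distance, such elements have measure at most $\frac qk(\frac\eta q+\frac1{q^2})$. By Fact 5(a), the elements that they cover through two different slots have measure at most $q^2\cdot\frac{2\eta}k\cdot\frac1{q^2}$. The total is $(3\eta+1/q)/k\le\gamma/k$.

Finally, every honest label in a frame takes the value $G^*(y)$. So an element lies in exactly one honest set, that of the view in slot $h(G^*(y))$. ■

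### 4.3 Finding an Improving Swap

In this subsection $\varphi$ is satisfiable. For a family $S$ of sets, let
$$\rho=|S^*\setminus S|/k,\qquad\sigma=|S\setminus S^*|/k .$$
Let $U$ be the measure of the elements that $S$ leaves uncovered. Let $W$ be the measure of the elements that lie in exactly one set of $S$, that set being dishonest. Note that $U,W\le\rho$.

For $f\in S$, let $\mathrm{loss}(f)$ be the measure of the elements covered by $f$ alone. For $o\notin S$, let $\mathrm{gain}(o)$ be the measure of the uncovered elements of $\Omega_o$. Then
$$\sum_{o\in S^*\setminus S}\mathrm{gain}(o)=U,\qquad \sum_{f\in S\setminus S^*}\mathrm{loss}(f)=W.\tag{1}$$

The next lemma is the main step of the argument. Both of its error terms are proportional to $\rho$, which may be as small as $1/k$.

**Lemma 7** *If $\rho>0$ and $\sigma\le5\rho$, then $U\ge\rho(e^{-\sigma}-\gamma)$ and $W\le\sigma U+\gamma\rho$.*

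**Proof:** Let $M$ be the set of views whose honest set is missing from $S$. Let $\nu(v)$ be the number of dishonest labels of $v$ in $S$, so that $\mathbb E\nu=\sigma$. Call $v$ *light* if $\nu(v)\le L$. Put $\bar\nu(v)=\nu(v)$ for light views, and $\bar\nu(v)=0$ for the others. Then $\mathbb E\bar\nu\le\sigma$ and $\mathbb E\bar\nu^2\le L\sigma$.

A *bid* in a frame is a pair $(i,a)$ with $(v_i,a)\in S\setminus S^*$, and its *value* is $a(t_i)$. Call a frame *clean* if none of the following five events occurs.

1. Some $v_i$ is not light. By Markov's inequality, this has probability at most $q\sigma/L$.
2. A view with $\nu(v)\ge1$ occupies two slots. There are at most $\sigma k$ such views, so by Fact 5(a) this has probability at most $q^2\eta\sigma$.
3. Some bid has value $G^*(y)$. By distance, this has probability at most $q\eta\sigma$.
4. Two bids in one slot, whose view is light, have the same value. By distance, this has probability at most $q\eta\,\mathbb E\bar\nu^2\le qL\eta\sigma$.
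5. Two bids at distinct light views have the same value. For a fixed pair of slots, the probability is at most $L^2\eta$ by Fact 5(b). It is also at most $\sigma^2+\eta\sigma$, by expansion applied to the indicator of $\nu\ge1$. Use the first bound if $\sigma\ge L\sqrt\eta$, and the second otherwise. In both cases we get at most $2L\sqrt\eta\,\sigma$. Over all pairs of slots, the probability is at most $q^2L\sqrt\eta\,\sigma$.

So the probability $\beta$ that a random frame is not clean satisfies
$$\beta\le\sigma\big(q/L+4q^2L\sqrt\eta\big)\le\gamma\rho/10 .$$

For a frame, let $R$ be the fraction of slots with $v_i\in M$. Let $J=\sum_i\bar\nu(v_i)$ and $Z=J/(q-1)$, and write $\kappa=1-1/q$.

Fix a clean frame and choose $h$ at random. With probability $R$, no honest set of $S$ covers the element. Each of the $J$ bids covers it with probability $1/q$. These events depend on the values of $h$ at distinct symbols, so they are independent. Moreover, distinct bids come from distinct sets. Hence the element is counted in $U$ with probability $R\kappa^J$, and in $W$ with probability $R\frac Jq\kappa^{J-1}=RZ\kappa^J$.

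Since $\mathbb ER=\rho$, reweighting frames by $R/\rho$ gives a probability distribution. Denoting its expectation by $\mathbb E'$, we have
$$U\ge\rho\,\mathbb E'[\kappa^J]-\beta,\qquad W\le\rho\,\mathbb E'[Z\kappa^J]+\beta.\tag{2}$$
Expand $RJ$ as a sum over pairs of slots, and apply expansion to the pairs of different slots. This gives
$$\mathbb E[RJ]=\mathbb E[1_M(v)\bar\nu(v)]+(q-1)\,\mathbb E[1_M(v)\bar\nu(v')]\le\sigma+(q-1)\big(\rho\sigma+\eta\sqrt{\rho L\sigma}\big).$$
Therefore $\mathbb E'Z\le\sigma+\frac5{q-1}+\eta\sqrt{5L}\le\sigma+\gamma/10$.

As $\kappa^J\ge e^{-Z}$, Jensen's inequality and (2) give $U\ge\rho e^{-\sigma-\gamma/10}-\beta\ge\rho(e^{-\sigma}-\gamma)$.

Next, $Z$ increases with $J$ while $\kappa^J$ decreases, so $\mathbb E'[Z\kappa^J]\le\mathbb E'[Z]\,\mathbb E'[\kappa^J]$. Using both parts of (2), and then $U\le\rho$ and $\sigma\le5$, we obtain
$$W\le(\sigma+\gamma/10)(U+\beta)+\beta\le\sigma U+\gamma\rho/10+7\beta\le\sigma U+\gamma\rho.\qquad■$$

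**Corollary 8** *Let $0<\epsilon<1/e$ and $\gamma\le\epsilon/15$. If $S\ne S^*$ is a family of $k$ sets with $U\le1/e-\epsilon$, then there are $f\in S$ and $o\in S^*\setminus S$ with $\mathrm{gain}(o)-\mathrm{loss}(f)\ge\epsilon/(10k)$.*

**Proof:** Here $\sigma=\rho>0$. By Lemma 7, $\rho e^{-\rho}\le1/e-\epsilon+\gamma$. The function $xe^{-x}$ is 1-Lipschitz on $[0,1]$, so $1-\rho\ge\epsilon/2$. The lemma also gives $U\ge\rho(1/e-\gamma)\ge\rho/3$, and so
$$U-W\ge(1-\rho)U-\gamma\rho\ge\rho(\epsilon/6-\epsilon/15)=\rho\epsilon/10 .$$
Both sums in (1) have $\rho k$ terms. Take the largest gain and the smallest loss. ■

### 4.4 Recognizing Honest Sets

Call a family *revealing* if it has at most $k/\gamma$ sets, at least $\gamma k$ of which are honest.

**Claim 9** *Given the set system of a satisfiable $\varphi$, it is hard to find a revealing family.*

**Proof:** Consider the following test of a family. Discard the views at which it has more than $L$ labels. Compute the probability that $v$ and $v'$ have remaining labels $a,a'$ with $a(t)=a'(t')$, and accept if this probability is at least $\gamma^2/4$.

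For a revealing family we discard at most $k/(\gamma L)\le\gamma k/2$ views. So the set $H$ of views that retain their honest label has density at least $\gamma/2$. The probability in the test is at least $\Pr[v,v'\in H]=\mathbb E_y\big[\Pr[v\in H\mid y]^2\big]\ge\gamma^2/4$, and the test accepts.

If $\varphi$ is unsatisfiable, then by Fact 5 the probability is at most $L^2\eta+2\eta<\gamma^2/4$ for every family. So we can decide $\varphi$ with one-sided error by running the supposed algorithm for its allotted time and testing its output. ■

## 5 Hardness for $k$-Median and $k$-Means

### 5.1 Stability to Swap-Optimal Approximations

We first treat the swap heuristic, for which the usual reduction from covering [GK99, JMS02] now suffices.

**Theorem 10** *Fix $\delta\in(0,1/3)$. It is hard to find the optimal centers of a $k$-median instance with specified candidates and distances in $\{1,2,3\}$, even when best-improvement swap search reaches them within $8k/\delta$ swaps from every $(1+2/e-\delta)$-approximation.*

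**Proof:** Take $\gamma=\delta/30$. Let $X=\Omega$, and let $F$ be the collection of sets. An element is at distance 1 from the sets containing it and at distance 3 from the other sets. All remaining distances are 2.

A family of $k$ sets costs $|\Omega|(1+2U)$, and $\mathsf{OPT}=|\Omega|$ when $\varphi$ is satisfiable. So a $(1+2/e-\delta)$-approximation has $U\le1/e-\delta/2$. By Corollary 8, each best swap lowers $U$ by at least $\delta/(20k)$ until $S^*$ is reached. This takes at most $8k/\delta$ swaps. In particular $S^*$ is the only optimal family, and Claim 9 applies. ■

### 5.2 A Construction for Centroidal Approximations

Lloyd's iteration is much weaker than swap search, because a center responds only to its own cluster. To perform the swap of Corollary 8, the center with the smallest loss must receive all of the uncovered elements, and it must give up the elements that it shares with other centers. We arrange this by offering each set at many *levels*. Auxiliary points force the level of a center to equal its loss, and a center of lowest level attracts the uncovered elements.

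Fix $p\in\{1,2\}$ and $\delta\in(0,1/3)$. Let $\Delta=3$ in the model with specified candidates, and $\Delta=2$ in the model $F=X$. Set
$$c=1+(\Delta^p-1)/e-\delta,\qquad\Lambda=\lceil64/\delta^2\rceil,\qquad\gamma=\Lambda^{-2},$$
and build the set system of Section 4.2. Let $N=|\Omega|$, so that $N\ge k\ge1/\gamma$ when $\varphi$ is satisfiable. Let $\theta=\frac1{3(N+1)^2}$. There are four kinds of points.

- A *station* $(f,\ell)$, for every set $f$ and every *level* $\ell\in\{0,\dots,N\}$. We say that it covers the elements of $\Omega_f$.
- $20/\theta$ *anchors* for every set $f$.
- $20/\theta$ *probes* for every pair $(\omega,f)$ with $\omega\in\Omega_f$.
- $K=20n_1$ *copies* of every element $\omega$, where $n_1$ is the total number of stations, anchors and probes.

Anchors, probes and copies are called *clients*. Give the $n$ points distinct *priorities* $\pi(z)\in\{j/(4n^2):1\le j\le n\}$. Clients have higher priority than stations, and among stations a lower level gives a higher priority.

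The following pairs are *near*, and have the stated values of $d^p$.

| Client | Station | $d^p$ |
|---|---|---|
| copy of $\omega$ | any station $s$ covering $\omega$ | $1+\pi(s)$ |
| anchor of $f$ | $(f,\ell)$ | $1+\theta\ell^2$ |
| probe of $(\omega,f)$ | $(f,\ell)$ | $1+\theta(2N+1-2\ell)$ |
| probe of $(\omega,f)$ | $(g,\ell)$ covering $\omega$, with $g\ne f$ | $1$ |

Every other pair of distinct points $x,z$ is *far*, and has $d(x,z)^p=\Delta^p-\pi(x)-\pi(z)$.

For $\Delta=2$, every point is both a data point and a candidate. All distances lie in $[1,2]$, so $d$ is a metric. For $\Delta=3$, the data points are the clients and the candidates are the stations, and we reset all client–client and station–station distances to 2. The other distances lie in $[1,3]$, so again $d$ is a metric. After scaling, the instance is bounded.

Near pairs cost at most $4/3$, and far pairs cost more. The priority terms contribute at most $1/2$, in absolute value, to the cost of any cluster or solution. So they affect any comparison of two such costs by at most 1.

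### 5.3 Proof of Correctness

Assume that $\varphi$ is satisfiable, and fix a centroidal solution of cost at most $c\cdot\mathsf{OPT}$. We call its centers *open*.

**Claim 11** *All open centers are stations.*

**Proof:** Only the case $\Delta=2$ needs proof. Suppose a client is open. Then the open center $z$ of highest priority is a client. Fewer than $k$ stations are open, so by Fact 6 some element $\omega$ is covered by none of them. At least $K-k$ copies of $\omega$ are not open. These copies are far from every open center, so they are assigned to $z$.

Replace $z$ by a station covering $\omega$, and ignore priority terms for the moment. Each of these copies saves at least 1. The only points of the cluster that can lose are $z$ itself and the stations near $z$, and each loses at most 4. Since $k\le n_1$, the true saving is at least $K-k-4(n_1+1)-1>0$. So the solution is not centroidal, a contradiction. ■

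For an open station $s$, let $u(s)$ be the number of elements covered by $s$ and by no other open station.

**Claim 12** *If $s=(f,\ell)$ has the lowest level among the open stations of $f$, then $\ell=u(s)$.*

**Proof:** All anchors of $f$ are assigned to $s$. A probe of $(\omega,f)$ strictly prefers any other open station covering $\omega$, whether that station belongs to another set or is a higher level of $f$. So the probe is assigned to $s$ exactly when $\omega$ is counted in $u(s)$.

If we serve this cluster from $(f,j)$, then these anchors and probes cost
$$20\big(j^2-2j\,u(s)\big)+\text{const}\;=\;20\big(j-u(s)\big)^2+\text{const}',$$
where the constants do not depend on $j$. Suppose $\ell\ne u(s)$, and move the center to $(f,u(s))$. The anchors and probes of $f$ save at least 20. The point $s$, if it is a data point, loses at most 4. All other points lose only through priority terms, at most 1 in total. This is a contradiction. ■

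**Claim 13** *The open stations belong to the $k$ sets of $S^*$, one to each set.*

**Proof:** Opening one station for each honest set shows that $\mathsf{OPT}\le KN+9n_1+1\le K(N+1)$. If our solution leaves a fraction $U$ of the elements uncovered, then it costs at least $KN(1+(\Delta^p-1)U)-1$. Since $c<4$, we get
$$1+(\Delta^p-1)U\le c+5/N\le c+\delta/2 .$$
As $\Delta^p-1\le8$, it follows that $U\le1/e-\delta/16$.

Let $s_0$ be the open station of highest priority. Its level is the lowest among all open stations, and equals $u(s_0)$ by Claim 12. Suppose that the present claim fails. We show that some set $o$ contains at least $u(s_0)+1$ uncovered elements.

*Case 1: two open stations belong to the same set.* The lowest open station of that set has $u=0$, and hence level 0. So $u(s_0)=0$. Fewer than $k$ sets are used, so some element is uncovered. Let $o$ be the honest set containing it.

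*Case 2: the open stations form a family $S\ne S^*$ of $k$ distinct sets.* By Claim 12, the station of each $f\in S$ has level $N\cdot\mathrm{loss}(f)$. So $s_0$ has the smallest loss. Corollary 8, with $\epsilon=\delta/16$, gives $o$.

Now consider the cluster of $s_0$. Copies of uncovered elements are far from all open stations, so they prefer the highest priority. Copies of covered elements prefer the lowest priority among the open stations that cover them. So the copies in this cluster are exactly those of the uncovered elements and those of the $u(s_0)$ elements covered by $s_0$ alone.

Move the center to $(o,0)$. Up to priority terms, at least $K(u(s_0)+1)$ copies save $\Delta^p-1$ each, at most $Ku(s_0)$ copies lose that amount, and the remaining copies are unaffected. At most $n_1$ other points lose, by at most 9 each. The saving is at least $K-9n_1-1>0$, a contradiction. ■

**Corollary 14** *If $\varphi$ is satisfiable, then exactly one centroidal solution has cost at most $c\cdot\mathsf{OPT}$. It is the optimum, and it partitions the copies according to $S^*$.*

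**Proof:** By Claims 11–13, the centers must be $(o,N/k)$ for $o\in S^*$. Every data point other than a center is near at most one of them. If it is near none, then it strictly prefers the center of highest priority. So the assignment is determined as well. An optimal solution is centroidal and $c>1$, so it is this solution. ■

We can now prove our main result.

**Theorem 15** *Fix $p\in\{1,2\}$ and $\delta\in(0,1/3)$. Let $c=1+(3^p-1)/e-\delta$ in the model with specified candidates, and $c=1+(2^p-1)/e-\delta$ in the model $F=X$. Given a bounded instance with $c$-stability to centroidal approximations, it is hard to find a $k$-partition whose agreement with $\mathcal C^*$ is at least $\delta$. This holds even if the instance has only one centroidal solution of cost at most $c\cdot\mathsf{OPT}$.*

**Proof:** By Corollary 14, the instance of a satisfiable $\varphi$ satisfies the promise. By Claim 9, it suffices to turn a partition with agreement $\delta$ into a revealing family.

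Restrict the partition to the copies. We now write $\mu$ for the uniform measure on copies, and $\Omega_f$ for the copies of the elements of $f$. There are at most $n_1\le\delta KN/2$ other data points. So the parts can be indexed as $(B_o)_{o\in S^*}$ with $\sum_o\mu(B_o\cap\Omega_o)\ge\delta/2$. Each term is at most $1/k$, so at least $\delta k/4$ terms are at least $\delta/(4k)$.

Call a part *small* if its measure is at most $8/(\delta k)$. All but at most $\delta k/8$ parts are small. Output every set $f$ for which some small part $B$ has $\mu(B\cap\Omega_f)\ge\delta/(4k)$. The output contains at least $\delta k/8\ge\gamma k$ honest sets.

If one small part $B$ contributed $\Lambda$ sets, then inclusion–exclusion and Fact 6 would give
$$k\,\mu(B)\ge\Lambda\delta/4-\Lambda^2\gamma/2\ge16/\delta-1/2>8/\delta,$$
which is impossible. So the output has at most $\Lambda k\le k/\gamma$ sets, and it is revealing. ■

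## 6 Extension to Facility Location

In metric facility location, any nonempty set of candidates may be opened. We pay their opening costs plus the distance from each data point to its nearest open facility. Call a solution *locally optimal* if opening or closing a single facility does not improve it. Call an instance *$c$-stable* if it has exactly one locally optimal solution of cost at most $c\cdot\mathsf{OPT}$. Let $\alpha_*=1.463\ldots$ be the constant of Guha and Khuller [GK99], defined by $\alpha_*=1+2e^{-\alpha_*}$.

**Theorem 16** *Consider $c$-stable metric facility location instances whose distances and opening costs are polynomially bounded integers. Finding the optimum is hard for every constant $c$ with $1\le c<\alpha_*$, and takes polynomial time for $c\ge\alpha_*$.*

**Proof:** Hajiaghayi, Mahdian and Mirrokni [HMM26, Theorem 1.1] give a polynomial time $\alpha_*$-approximation. Following it by local search proves the second statement.

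For the first, use the metric of Theorem 10, with $\gamma$ to be chosen. Give each set the opening cost $\lambda|\Omega|/k$, for a rational constant $\lambda\in[0.4,0.5]$, and scale all costs to integers. Let $\varphi$ be satisfiable. In units of $|\Omega|$, before scaling, a family $S$ costs $1+\lambda(1-\rho+\sigma)+2U$, and $S^*$ costs $1+\lambda$.

Let $S\ne S^*$ be locally optimal. Then $\rho>0$, since otherwise closing a dishonest set would help. Opening a missing honest set does not help, so (1) gives $2U\le\lambda\rho$. In particular $|S|\ge3k/4\ge2$. Closing a dishonest set does not help, so (1) gives $2W\ge\lambda\sigma$. As $W\le\rho$, we have $\sigma\le5\rho$, and Lemma 7 applies.

Its first inequality gives $e^{-\sigma}\le\lambda/2+\gamma<1/e$, so $\sigma>1$. Its second gives $\lambda\sigma\le2\sigma U+2\gamma\le\lambda\sigma\rho+2\gamma$, so $1-\rho\le5\gamma$. Hence $S$ costs at least
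$$1+\lambda\sigma+2\rho(e^{-\sigma}-\gamma)\ \ge\ 1+\lambda\sigma+2e^{-\sigma}-12\gamma\ \ge\ 1+\lambda+\lambda\ln(2/\lambda)-12\gamma .$$
At $\lambda=\alpha_*-1$ and $\gamma=0$, the right side equals $\alpha_*(1+\lambda)$. So for a nearby rational $\lambda$ and a small $\gamma$, it exceeds $c(1+\lambda)$. The instance is then $c$-stable with optimum $S^*$, and Claim 9 applies. ■

## 7 Conclusions and Open Problems

Stability to Voronoi-based approximations makes clustering easy because it forbids certain cheap mistakes, including mistakes that Lloyd's iteration would have repaired. Once these mistakes are allowed, $k$-median with specified candidates and facility location regain their worst-case thresholds. Having a single good local optimum, which attracts every good solution, does not by itself make these problems tractable.

Several questions remain. The first is whether Euclidean $k$-means is tractable under $(1+\alpha)$-stability to centroidal approximations, for every $\alpha>0$. Our construction relies on the freedom of a general metric. The second is the exact threshold for bounded $k$-median instances with $F=X$, which we place between $1+1/e$ and $1+2/e$. Finally, our reductions take quasi-polynomial time. A polynomial time construction of rigid view systems with a logarithmic size alphabet would give all of our lower bounds, against polynomial time algorithms, under $\mathrm{NP}\ne\mathrm{RP}$.

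## A Constructing Rigid View Systems

We prove Lemma 4. The ingredients are standard: arithmetization [BFL91], linearization [She92], curves through the queried points [ALM$^+$98], and list decoding from a low-degree test [RS97, AS03]. The distance property is a form of Khot's smoothness [Kho02]. We arrange these ingredients so that the whole proof, including its auxiliary parts, is determined by the satisfying assignment. The only external result we need is the following. Degrees are total degrees throughout.

**Theorem 17 ([HKSS23, Theorem 1.5])** *There is a constant $\tau>0$ such that the following holds for every finite field $\mathbb F$, all $m$ and $D$, and every $\epsilon_0\in(0,1)$ with $\epsilon_0>(D/|\mathbb F|)^\tau$. Let $g:\mathbb F^m\to\mathbb F$, and assign to each line a univariate polynomial of degree at most $D$. Suppose that, for a random point and a random line through it, the line's polynomial agrees with $g$ at that point with probability at least $\epsilon>\epsilon_0$. Then some $m$-variate polynomial of degree at most $D$ agrees with $g$ on at least an $\epsilon-\epsilon_0$ fraction of $\mathbb F^m$.*

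### A.1 The Construction

Index the variables of $\varphi$ by $\{0,1\}^\ell$, where $1\le\ell=O(\log|\varphi|)$. Any added variables are fixed by unit clauses, and short clauses are padded by repeating a literal. Let $s=3\ell+3$. A string $w=(x_1,x_2,x_3,b_1,b_2,b_3)\in\{0,1\}^s$ represents the clause "variable $x_i$ equals $b_i$ for some $i$". Add the tautology $(x,x,x,0,1,1)$ for every variable $x$.

Let $\mathbb F$ be a prime field, whose size we fix below. Let $\chi$ be the multilinear extension over $\mathbb F$ of the indicator of the set of clauses. For a polynomial $P(w)$, define
$$R_jP=(1-w_j)\,P|_{w_j=0}+w_j\,P|_{w_j=1}.$$
This operator replaces every positive power of $w_j$ by $w_j$.

Let $m=s+1$. For a polynomial $G(r,w)$ in $m$ variables, write $G_i(w)=G(i,w)$ and $A(x)=G_{-1}(x,0,\dots,0)$. Let $\lambda_{-1},\dots,\lambda_s$ be the Lagrange basis for the nodes $-1,\dots,s$. Consider the following polynomial identities.

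1. $G(r,w)=\sum_{i=-1}^s\lambda_i(r)\,G_i(w)$.
2. $G_{-1}(w)=A(x_1)$, and $G_{-1}=R_jG_{-1}$ for $1\le j\le\ell$.
3. $G_0(w)=\chi(w)\prod_{i=1}^3(A(x_i)-b_i)$.
4. $G_j=R_jG_{j-1}$ for $1\le j\le s$.
5. $G_s=0$.

**Claim 18** *If $\varphi$ is unsatisfiable, then no polynomial satisfies these identities. Otherwise exactly one polynomial $G^*$ does, and its degree is at most $3s+1$.*

**Proof:** By identity 2, $A$ is multilinear. By identity 4, $G_s$ is the multilinear extension of the restriction of $G_0$ to $\{0,1\}^s$. So identity 5 says that $G_0$ vanishes on $\{0,1\}^s$. By identity 3 and the tautologies, this holds exactly when $A$ is Boolean on $\{0,1\}^\ell$ and satisfies $\varphi$. Identities 1–4 determine $G$ from $A$.

Conversely, the multilinear extension $A$ of a satisfying assignment defines a solution through identities 1–4. Each $G_i$ then has degree at most $2s$, and each $\lambda_i$ has degree $s+1$. ■

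Checking all of the identities at a point $u=(r,w)\in\mathbb F^m$ requires the values of $G$ at points $\psi_1(u),\dots,\psi_b(u)$, where $b=O(s)$ and the maps $\psi_j$ are affine. We call this *the check at $u$*. Put $D=(3s+1)b$. Choose the prime $|\mathbb F|$ between $CDb$ and $2CDb$, where $C$ is a sufficiently large constant depending only on $\eta$. We may assume that $\eta<1$.

Let $Q$ be a polynomial of degree at most $D$, other than $G^*$ if the latter exists. Then $Q$ violates one of the identities, and both sides of that identity have degree at most $4D$. By the Schwartz–Zippel lemma,
$$\Pr_u[Q\text{ passes the check at }u]\le4D/|\mathbb F|.\tag{3}$$

Let $\Gamma_u:\mathbb F\to\mathbb F^m$ be the curve of degree less than $b$ with $\Gamma_u(j)=\psi_j(u)$ for $1\le j\le b$. The view system has
$$\Sigma=\mathbb F,\qquad Y=\mathbb F^m,\qquad V=(\mathbb F^m)^3,\qquad T=\{(t_0,t_1,t_2)\in\mathbb F^3:t_1\ne0\}.$$
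For a view $v=(u,z_1,z_2)$, let
$$v(t)=\Gamma_u(t_0)+t_1z_1+t_2z_2 .$$
The labels of $v$ are the polynomials $a(t_0,t_1,t_2)$ of degree at most $D$ whose values $a(1,0,0),\dots,a(b,0,0)$ pass the check at $u$. We regard them as functions on $T$.

For every $t\in T$, the location $v(t)$ of a random view is uniform. So all locations have equally many flags. Since $m$, $D$ and $|\mathbb F|$ are polylogarithmic in $|\varphi|$, the system can be listed in time $2^{\mathrm{polylog}|\varphi|}$. Also $k=|\mathbb F|^{3m}\ge1/\eta$.

### A.2 Proof of Correctness

**Completeness.** The polynomial $G^*\circ v$ has degree at most $D$, and its value at $(j,0,0)$ is $G^*(\psi_j(u))$. So it is a label of $v$.

**Distance.** Distinct polynomials of degree at most $D$ agree on at most a $D/(|\mathbb F|-1)\le\eta$ fraction of $T$. In particular, they define distinct labels.

**Expansion.** Let $t,t'$ be independent uniform positions. Except with probability $1/|\mathbb F|$, the vectors $(t_1,t_2)$ and $(t_1',t_2')$ are linearly independent. In that case $v(t)$ and $v(t')$ are independent and uniform for a random view $v$.

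For $g:Y\to\mathbb R$, define $(\mathcal Bg)(v)=\mathbb E_t\,g(v(t))$. It follows that $\mathbb E(\mathcal Bg)^2\le\mathbb Eg^2/|\mathbb F|$ whenever $\mathbb Eg=0$. The adjoint $\mathcal B^*$ averages over the flags at a location. Both operators preserve constants and means, so $\mathcal B^*$ satisfies the same bound on functions of mean zero. Therefore
$$\mathbb E[g_1(v)g_2(v')]=\mathbb E_y\big[(\mathcal B^*g_1)(\mathcal B^*g_2)\big]\le\mathbb Eg_1\,\mathbb Eg_2+\sqrt{\mathbb Eg_1^2\;\mathbb Eg_2^2}\,\big/\,|\mathbb F| .$$

**Rigidity.** Suppose that dishonest labels $a_v$ violate rigidity. Events involving an undefined label are taken to be false. Let $g(y)$ be the most frequent value of $a_v(t)$ among the flags at $y$, chosen arbitrarily if there is none. Two independent flags at $y$ agree with probability at most the frequency of this value. So
$$\Pr_{v,t}[a_v(t)=g(v(t))]>\eta .$$

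Let $\mathcal Q$ be the set of polynomials of degree at most $D$ that agree with $g$ on at least an $\eta/10$ fraction of $Y$. Two distinct such polynomials agree on at most a $D/|\mathbb F|$ fraction of $Y$. For large $C$, inclusion–exclusion therefore gives $|\mathcal Q|\le20/\eta$. Let $Y_0$ be the set of locations where $g$ agrees with some member of $\mathcal Q$.

Fix $Q\in\mathcal Q$. If $a_v\ne Q\circ v$ as polynomials, then they agree on at most a $Db/(|\mathbb F|-1)$ fraction of the positions. If $a_v=Q\circ v$, then $Q$ is not $G^*$, because $a_v$ is dishonest, and yet $Q$ passes the check at $u$. By (3), this happens for at most a $4D/|\mathbb F|$ fraction of the views. Summing over $\mathcal Q$, we get
$$\Pr[a_v(t)=g(v(t))\text{ and }v(t)\in Y_0]\le\frac{20}\eta\cdot\frac{Db+4D}{|\mathbb F|-1}\le\eta/2 .$$

Define $g'(y)=g(y)$ outside $Y_0$, and $g'(y)=y_1^{D+1}$ on $Y_0$. Then $\Pr[a_v(t)=g'(v(t))]>\eta/2$.

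For random $v,t_0,t_1$, conditioned on $z_2\ne0$, the map $t_2\mapsto v(t)$ parametrizes a uniformly random line. Along this line, $a_v$ is a univariate polynomial of degree at most $D$. So if we assign to each line the polynomial of degree at most $D$ that best fits $g'$, the agreement in Theorem 17 is at least $\eta/2-1/|\mathbb F|\ge3\eta/8$. Taking $\epsilon_0=\eta/8$, we obtain a polynomial $Q$ of degree at most $D$ that agrees with $g'$ on at least an $\eta/4$ fraction of $Y$.

The polynomial $Q$ agrees with $y_1^{D+1}$ on at most a $(D+1)/|\mathbb F|$ fraction of $Y$. So the locations *outside* $Y_0$ at which $Q$ agrees with $g$ form at least an $\eta/10$ fraction of $Y$. But then $Q\in\mathcal Q$, and these locations lie in $Y_0$. This contradiction proves rigidity, and completes the proof of Lemma 4. ■
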